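\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Ncol}{N_{\mathrm{col}}}
\newcommand{\Nch}{N_{\mathrm{ch}}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Worst-case optimal compound Poisson approximation of subgraph counts at the threshold in stochastic block models with multiple edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
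\maketitle

\begin{abstract}
We bound the total variation distance between the number of copies of a fixed graph $G$ in a stochastic block model with multiple edges and a compound Poisson distribution. We assume neither that $G$ is balanced nor that the edge multiplicities have any moments. If $G$ is simple without isolated vertices, and the adjacency probabilities are at most of the order of the threshold for the appearance of $G$, then the bound is $O(n^{-r(G)})$ for an explicit exponent $r(G)\in[0,1]$. This rate is optimal in the worst case over such models, whichever compound Poisson distribution is used. For balanced $G$ the lower bound holds with a fixed number of classes and bounded multiplicities; for unbalanced $G$ both grow with $n$. Coulson, Gaunt and Reinert treated strictly balanced graphs, and for these $r(G)$ either equals 1 or is at least twice their exponent. For trees on $v$ vertices the rate improves from $n^{-1/(v-1)}$ to $n^{-1}$. The upper bounds are extended to fixed multigraphs, and a variant for independent edges gives the rate $n^{-2}$ for cycles and complete graphs at their thresholds.
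\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 05C80, 60F05, 62E17, 90B15

\section{Introduction}

A common way of comparing a network with a model is to count small subgraphs and to ask whether the counts are surprising \cite{milo}. This requires the distribution of the counts under the model, which is seldom known exactly. For rare subgraphs, the Stein--Chen method supplies approximations together with error bounds; see \cite{bhj} and the recent survey \cite{bfr}.

We work with the stochastic block multigraph model $SBMM(n,\pi,f)$ of Coulson, Gaunt and Reinert \cite{cgr}. The vertices $1,\ldots,n$ receive independent classes $c_1,\ldots,c_n$ from a distribution $f$ on $\{1,\ldots,Q\}$. Given the classes, the numbers $Y_{ij}$ of edges joining the pairs $\{i,j\}$ are independent, with
\[
\PP(Y_{ij}=k\mid c_1,\ldots,c_n)=\pi_{c_i,c_j,k},\qquad k\in\Zp=\{0,1,2,\ldots\},
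\]
where $\pi_{a,b,k}=\pi_{b,a,k}$. We write $q_{a,b,k}=\sum_{l\ge k}\pi_{a,b,l}$. Special cases are the Erd\H{o}s--R\'enyi graph $\mathscr G(n,p)$, the classical stochastic block model and the Poisson block model of \cite{kn}. Let $W$ be the number of copies of a fixed graph $G$.

For strictly balanced $G$, Poisson approximation of $W$ in $\mathscr G(n,p)$ is classical \cite[Chapter 5]{bhj}. It was extended to block models in \cite{cgr16} and to joint counts in \cite{nz}. For other graphs, limit laws at the threshold in $\mathscr G(n,p)$ are discussed in \cite{bw} and \cite[Chapter 3]{jlr}, and Stark \cite{stark} obtained compound Poisson bounds in $\mathscr G(n,p)$ for a class of graphs that he called local. For the SBMM, the main theorem of \cite{cgr} gives a compound Poisson approximation when $G$ is strictly balanced, and we know of no later improvement of it. In that theorem a clump consists of the copies on one vertex set. All other pairs of overlapping copies contribute to the error, and the resulting rate can be slow.

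This paper determines the best rate that holds uniformly at the threshold, for every simple graph $G$ without isolated vertices. Let $m(G)$ be the largest ratio of edges to vertices in a subgraph of $G$, and fix $C>0$. Theorems \ref{upper} and \ref{lower} show that, for large $n$,
\begin{equation}\label{minimax}
c\,n^{-r(G)}\le\sup_{Q,f,\pi}\ \inf_{\be}\ d_{TV}(\Law(W),CP(\be))\le K\,n^{-r(G)}.
\end{equation}
Here the supremum is over models with $\max_{a,b}q_{a,b,1}\le Cn^{-1/m(G)}$, the infimum is over compound Poisson distributions on $\Zp$, and $c,K>0$ depend only on $G$ and $C$. The exponent $r(G)$ is defined in \eqref{rG}. Thus the hypothesis of strict balance is replaced by the condition $r(G)>0$, which is necessary and sufficient for a uniform approximation. A balanced graph satisfies it precisely when it does not have two vertex-disjoint subgraphs of maximal density, and some unbalanced graphs satisfy it too. For strictly balanced graphs, $r(G)$ equals 1 or is at least twice the exponent given by \cite{cgr}.

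The parameter in our upper bound has the form used in \cite{bcl,roos,cgr}, but every copy that meets a given copy is now counted in its clump. The sum over overlapping pairs in the error bound is then replaced by a sum over chains of three copies whose end members are disjoint. The proof combines two known ideas. From Arratia, Goldstein and Gordon \cite{agg} we take Poisson approximation of the process of clumps, which avoids the exponential Stein factor of \cite{bcl} that appears in \cite{cgr}. From van den Berg \cite{vdb} we take the interchange of a cluster between two independent configurations; related couplings are used for Poisson approximation of Gibbs processes in \cite{lo}. Clusters of overlapping copies also occur in the expansions for $\PP(W=0)$ in \cite{sw,mnps} and in the work \cite{mr} on random cliques, and their use for higher-order approximation is suggested in \cite{nz}.

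Section \ref{setup} describes the counting procedure, proves a general Stein--Chen bound and computes the parameter in an example. Section \ref{simple} contains the upper bound in \eqref{minimax}, together with a bound that has explicit constants and holds for all parameter values. The lower bound is proved in Section \ref{opt}. Section \ref{multi} extends the upper bounds to fixed multigraphs, and Section \ref{further} treats vertex-dependent probabilities and independent edges.

\section{The setup}\label{setup}

\subsection{Counting copies in the SBMM}

Until Section \ref{multi}, $G$ is a simple graph with $v=v(G)\le n$ vertices, $e=e(G)\ge1$ edges and no isolated vertices. Its subgraphs may have isolated vertices, and the null graph counts as a subgraph. For $A\subseteq V(G)$, let $e(A)$ be the number of edges of the induced subgraph $G[A]$. Let $\rho(G)$ be $v!$ divided by the number of automorphisms of $G$.

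Let $\Gamma$ be the set of the $\rho(G)\binom nv$ subgraphs of $K_n$ isomorphic to $G$; we call them \emph{positions}. A copy of $G$ at $\alpha\in\Gamma$ is a choice of one of the parallel edges over each edge of $\alpha$. Hence
\[
W=\sum_{\alpha\in\Gamma}X_\alpha,\qquad X_\alpha=\prod_{ij\in E(\alpha)}Y_{ij}.
\]
The position $\alpha$ is \emph{occupied} if $X_\alpha>0$. Two positions are \emph{neighbours}, written $\alpha\sim\beta$, if they share a vertex; in particular $\alpha\sim\alpha$. A \emph{chain} is an ordered triple $(\alpha,\beta,\gamma)$ with $\alpha\sim\beta\sim\gamma$ and $\alpha\not\sim\gamma$.

For a summable non-negative sequence $\be$, the distribution $CP(\be)$ is that of $\sum_{i\ge1}iP_i$, where the $P_i$ are independent Poisson variables with means $\eta_i$. We approximate $\Law(W)$ by $CP(\bl)$, where
\begin{equation}\label{lambda}
\lambda_i=\frac1i\sum_{\alpha\in\Gamma}\E[X_\alpha I(Z_\alpha=i)],\qquad Z_\alpha=\sum_{\beta\sim\alpha}X_\beta .
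\end{equation}
Since $X_\alpha\le Z_\alpha$, we have $\sum_i\lambda_i\le|\Gamma|$ without any moment assumption.

\subsection{A Stein--Chen bound in terms of chains}\label{stein}

We state the bound in a general form. Let $\omega=(\omega_u)_{u\in\Sigma}$ be a finite family of independent random elements, and let $\Gamma$ be a finite set. For $\alpha\in\Gamma$, let $X_\alpha$ be a $\Zp$-valued function of $(\omega_u)_{u\in\Sigma_\alpha}$, where $\emptyset\ne\Sigma_\alpha\subseteq\Sigma$. Write $\alpha\sim\beta$ if $\Sigma_\alpha\cap\Sigma_\beta\ne\emptyset$, and define $W$, $\bl$, occupied positions and chains as above. Let $\omega'$ be an independent copy of $\omega$, and mark quantities computed from $\omega'$ with a prime. For $T\subseteq\Gamma$, put $X(T)=\sum_{\alpha\in T}X_\alpha$.

An \emph{envelope} is a random set $\Gamma^*=\Gamma^*(\omega,\omega')\subseteq\Gamma$ with two properties:
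\begin{itemize}
\item it contains every $\alpha$ with $X_\alpha+X'_\alpha>0$;
\item for each $u\in\Sigma$, it is unchanged when $\omega_u$ and $\omega'_u$ are interchanged.
\end{itemize}
The connected components of $\Gamma^*$ under $\sim$ are called \emph{clusters}. A \emph{collision} is an ordered pair $(\alpha,\beta)$ with $\alpha\sim\beta$ and $X_\alpha X'_\beta>0$. A cluster is \emph{bad} if it contains a chain or a collision, and \emph{good} otherwise. In a cluster without a chain, any two members are neighbours. Hence a cluster $T$ is good if and only if any two of its members are neighbours and $X(T)X'(T)=0$.

For a non-random set $T\subseteq\Gamma$, let $\Theta_T$ interchange $\omega_u$ and $\omega'_u$ for all $u\in\bigcup_{\alpha\in T}\Sigma_\alpha$. This is a measure-preserving involution which fixes $\Gamma^*$. On the event that $T$ is a cluster,
\begin{equation}\label{swap}
(X_\alpha,X'_\alpha)\circ\Theta_T=
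\begin{cases}(X'_\alpha,X_\alpha),&\alpha\in T,\\ (X_\alpha,X'_\alpha),&\alpha\notin T.\end{cases}
\end{equation}
Indeed, if $\alpha\in\Gamma^*\setminus T$, then no coordinate in $\Sigma_\alpha$ is moved. If $\alpha\notin\Gamma^*$, then both variables vanish before and after the interchange.

\begin{lemma}\label{key}
Let $\Gamma^*$ be an envelope. Let $D$ be the largest size of a set of pairwise non-neighbouring positions that are occupied in $\omega$ and lie in bad clusters. Let $\Ncol$ be the number of collisions and $\Nch$ the number of chains in $\Gamma^*$. Then
\[
d_{TV}(\Law(W),CP(\bl))\le2\E D\le2\E\Ncol+2\E\Nch .
\]
\end{lemma}

\begin{proof}
Call the components of $\{\alpha:X_\alpha>0\}$ under $\sim$ \emph{clumps}. Let $N_i$ be the number of clumps $\mathcal K$ with $X(\mathcal K)=i$, so that $W=\sum_iiN_i$. It suffices to bound the distance between $\bN=(N_i)$ and a sequence $\mathbf P$ of independent Poisson variables with means $\lambda_i$.

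Let $\mathcal X$ be the set of finitely supported $\Zp$-valued sequences, let $\delta_i$ be the $i$th unit sequence, and put $\Delta_ih(x)=h(x+\delta_i)-h(x)$. We use the standard solution of the Stein equation for a Poisson process (\cite{b88}; \cite[Chapter 10]{bhj}): for each $\mathcal D\subseteq\mathcal X$ there is a function $h$ on $\mathcal X$ with $\sup_{i,x}|\Delta_ih(x)|\le1$ and
\[
I(x\in\mathcal D)-\PP(\mathbf P\in\mathcal D)=\sum_i\lambda_i\Delta_ih(x)-\sum_ix_i\Delta_ih(x-\delta_i).
\]
By \eqref{lambda} and the independence of $\omega$ and $\omega'$,
\begin{equation}\label{twosums}
\PP(\bN\in\mathcal D)-\PP(\mathbf P\in\mathcal D)
=\E\sum_{\alpha:X'_\alpha>0}\frac{X'_\alpha}{Z'_\alpha}\Delta_{Z'_\alpha}h(\bN)
-\E\sum_{\text{clumps }\mathcal K}\Delta_{X(\mathcal K)}h(\bN-\delta_{X(\mathcal K)}).
\end{equation}
Each index in either sum lies in a single cluster. We first show that the contributions of the good clusters cancel.

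Fix $T\subseteq\Gamma$. Let $E_T$ be the event that $T$ is a good cluster with $X(T)>0$, and let $E'_T$ be the event that it is a good cluster with $X'(T)>0$. On $E'_T$ we have $Z'_\alpha=X'(T)$ for all $\alpha\in T$. On $E_T$ the cluster contains exactly one clump $\mathcal K$, and $X(\mathcal K)=X(T)$. The contributions of $T$, as a good cluster, to the two terms of \eqref{twosums} are therefore
\[
\E\big[I(E'_T)\Delta_{X'(T)}h(\bN)\big]\quad\text{and}\quad
\E\big[I(E_T)\Delta_{X(T)}h(\bN-\delta_{X(T)})\big].
\]
By \eqref{swap}, $\Theta_T$ maps $E_T$ onto $E'_T$. On $E_T$ it moves the clump in $T$ from $\omega$ to $\omega'$ and changes no other clump, so that $\bN\circ\Theta_T=\bN-\delta_{X(T)}$ and $X'(T)\circ\Theta_T=X(T)$. The two expectations are thus equal.

Bad clusters contain at most $D$ clumps, so their contribution to the second term is at most $\E D$ in absolute value. For the first term we use the random ordering proof of the Caro--Wei inequality \cite{as}, with weights. Given $(\omega,\omega')$, attach independent exponential clocks of rates $X'_\alpha$ to the positions occupied in $\omega'$. The clock at $\alpha$ is the first to ring among its neighbours with probability $X'_\alpha/Z'_\alpha$, and no two distinct positions with this property are neighbours. The sum of $X'_\alpha/Z'_\alpha$ over the bad clusters is therefore at most $D(\omega',\omega)$, whose mean is $\E D$. This proves the first inequality.

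For the second, take a set of positions attaining $D$. If a bad cluster contains just one of them, assign to it any collision or chain in that cluster. If a cluster contains two or more, then by connectedness each of them is at distance exactly two from some member of the cluster. Assign to each a chain of which it is the first term. The assignment is injective, so $D\le\Ncol+\Nch$.
\end{proof}

To apply the lemma to the SBMM, take independent uniform variables $\xi_{ij}$ on $(0,1)$, independent of the classes, and set
\[
Y_{ij}=\#\{k\ge1:\xi_{ij}\le q_{c_i,c_j,k}\}.
\]
Let $\omega$ consist of the $c_i$ and the $\xi_{ij}$, and let $\Sigma_\alpha=V(\alpha)\cup E(\alpha)$. Given $p\in(0,1]$ with $p\ge\max_{a,b}q_{a,b,1}$, let $U$ be the graph on $\{1,\ldots,n\}$ whose edges are the pairs with $\min\{\xi_{ij},\xi'_{ij}\}\le p$. Then $U$ is distributed as $\mathscr G(n,\bar p)$ with $\bar p=2p-p^2$, and
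\begin{equation}\label{env}
\Gamma^*=\{\alpha\in\Gamma:\alpha\subseteq U\}
\end{equation}
is an envelope.

\subsection{Calculating the parameter}

Formula \eqref{lambda} involves only one position and its neighbours. The parameter of \cite{cgr} is obtained from it by restricting the sum in $Z_\alpha$ to those $\beta$ with $V(\beta)=V(\alpha)$. The following example shows the effect of the change.

\begin{example}\label{path}
Let $G$ be the path with two edges, and consider $\mathscr G(n,p)$ with $p=Cn^{-3/2}$. The expected number of copies lying in a triangle or in a component with at least four edges is $O(n^3p^3+n^5p^4)=O(n^{-1})$. Every other copy lies in a component that is a two-edge path, a three-edge path or a three-edge star. These contain one, two and three mutually neighbouring copies respectively. Taking the expected numbers of such components, we obtain
\[
\lambda_1=\frac{C^2}2-\frac{3C^3}{2\sqrt n}+O(n^{-1}),\qquad
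\lambda_2=\frac{C^3}{2\sqrt n}+O(n^{-1}),\qquad
\lambda_3=\frac{C^3}{6\sqrt n}+O(n^{-1}),
\]
and $\sum_{i\ge4}\lambda_i=O(n^{-1})$. Theorem \ref{upper} will give $d_{TV}(\Law(W),CP(\bl))=O(n^{-1})$. It follows that
\[
2\PP(W=0)\PP(W=2)-\PP(W=1)^2=2\lambda_2\exp\Big(-2\sum_i\lambda_i\Big)+O(n^{-1}),
\]
which has exact order $n^{-1/2}$. The same expression vanishes for every distribution $CP(\be)$ with $\eta_2=0$. These include the Poisson distributions and the distribution used in \cite{cgr}, so none of them has error $o(n^{-1/2})$.
\end{example}

\section{Approximation in the SBMM: arbitrary simple fixed graphs}\label{simple}

We need some further notation. Let $d(H)=e(H)/v(H)$, and let $m(G)$ be the maximum of $d(H)$ over the non-null subgraphs of $G$. The graph $G$ is \emph{balanced} if it attains this maximum, and \emph{strictly balanced} if no proper subgraph does. For any graph $H$, put
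\[
\phi(H)=v(H)-e(H)/m(G),
\]
and abbreviate $\phi(G[A])$ to $\phi(A)$. Then $\phi\ge0$ on subgraphs of $G$, and
\begin{equation}\label{mod}
\phi(H\cup H')+\phi(H\cap H')=\phi(H)+\phi(H').
\end{equation}
Let $\mathcal F(G)$ be the finite set of isomorphism types of unions $\alpha\cup\beta\cup\gamma$ of chains in $K_{3v}$. Define
\begin{equation}\label{rG}
\zeta(F)=\max_{H\subseteq F}\{-\phi(H)\}\ge0,\qquad
r(G)=\min\Big\{1,\ \min_{F\in\mathcal F(G)}\zeta(F)\Big\}.
\end{equation}
Thus $r(G)>0$ if and only if $m(F)>m(G)$ for every $F\in\mathcal F(G)$. Finally, for $A\subseteq V(G)$, let
\begin{equation}\label{psi}
\psi(A)=\rho(G)\frac{n^{v-|A|}}{(v-|A|)!}(2p)^{e-e(A)}.
\end{equation}
Sums and minima over $(A,B)$ run over ordered pairs of disjoint non-empty subsets of $V(G)$.

\begin{theorem}\label{upper}
Let $G$ be a simple graph with at least one edge and no isolated vertices, and let $\bl$ be given by \eqref{lambda}.
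\begin{enumerate}
\item[(i)] If $p\in(0,1]$ and $\max_{a,b}q_{a,b,1}\le p$, then
\begin{equation}\label{explicit}
d_{TV}(\Law(W),CP(\bl))\le\frac{2v^2\psi(\emptyset)^2}{n}+2\psi(\emptyset)\sum_{(A,B)}\psi(A)\psi(B).
\end{equation}
\item[(ii)] If $\max_{a,b}q_{a,b,1}\le Cn^{-1/m(G)}$, then
\[
d_{TV}(\Law(W),CP(\bl))\le Kn^{-r(G)},
\]
where $K$ depends only on $G$ and $C$.
\item[(iii)] If $G$ is balanced, then
\begin{equation}\label{rbal}
r(G)=\min\Big\{1,\ \min_{(A,B)}\{\phi(A)+\phi(B)\}\Big\}.
\end{equation}
If $G$ is not balanced, then $r(G)<1$.
\end{enumerate}
\end{theorem}

For unbalanced $G$, the quantity $\psi(\emptyset)$ diverges at the threshold, so (ii) does not follow from (i). We need two lemmas. Fix a non-null subgraph $J\subseteq G$ with $\phi(J)=0$, taking $J=G$ if $G$ is balanced. It is an induced subgraph, since $\phi\ge0$ on subgraphs of $G$. By \eqref{mod},
\begin{equation}\label{add}
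\phi(H\cup J')\le\phi(H)\quad\text{for every graph $H$ and every copy $J'$ of $J$.}
\end{equation}
Let $L$ be the number of copies of $J$ in $U$.

\begin{lemma}\label{plant}
Let $p=Cn^{-1/m(G)}\le1$, and fix $k,l\ge1$. Then $\E[L^k\mid H\subseteq U]=O(1)$, uniformly over subgraphs $H\subseteq K_n$ with at most $l$ vertices.
\end{lemma}

\begin{proof}
Expand $L^k$ as a sum over $k$-tuples $(J_1,\ldots,J_k)$ of copies of $J$ in $K_n$, and put $H'=H\cup J_1\cup\dots\cup J_k$. There are boundedly many possible values of $(v(H'),\phi(H'))$. For each, there are $O(n^{v(H')-v(H)})$ tuples, and each tuple has conditional probability $\bar p^{\,e(H')-e(H)}$. Their total contribution is $O(n^{\phi(H')-\phi(H)})$, which is $O(1)$ by \eqref{add}.
\end{proof}

\begin{lemma}\label{theta}
Let $\theta=\max_{x\in V(G)}\min\{\phi(H):H\subseteq G,\ x\in V(H)\}$. Then $r(G)\le\max\{0,1-2\theta\}$. If $G$ is not balanced, then $\theta>0$.
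\end{lemma}

\begin{proof}
Suppose that $\theta=0$. The inequality is then trivial. Moreover, $V(G)$ is covered by subgraphs with $\phi=0$, and by \eqref{mod} their union $H$ has $\phi(H)\le0$. As $H$ is spanning, $\phi(G)\le\phi(H)\le0$, so $G$ is balanced.

Suppose that $\theta>0$, and let $x$ attain the maximum. Then $x\notin V(J)$. Start with a copy $\beta$ of $G$. Glue a second copy $\alpha$ to it along $J$, and a third copy $\gamma$ at $x$, identifying corresponding vertices in each case. This gives a chain; let $F$ be its union. By \eqref{add}, the maximum defining $\zeta(F)$ is attained at some $H\supseteq J$. For such $H$,
\[
\phi(H)=\phi(H\cap\alpha)+\phi(H\cap\beta)+\phi(H\cap\gamma)-I(x\in V(H)).
\]
This is non-negative if $x\notin V(H)$, and at least $2\theta-1$ otherwise. Hence $\zeta(F)\le\max\{0,1-2\theta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We apply Lemma \ref{key} with the envelope \eqref{env}.

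(i) Each vertex lies in $v|\Gamma|/n$ positions, and each position is occupied with probability at most $p^e$. As $\omega$ and $\omega'$ are independent,
\begin{equation}\label{ecol}
\E\Ncol\le v^2|\Gamma|^2p^{2e}/n\le v^2\psi(\emptyset)^2/n.
\end{equation}
To count chains, choose the middle term $\beta$ and identify it with $G$. The sets $A=V(\alpha)\cap V(\beta)$ and $B=V(\gamma)\cap V(\beta)$ are disjoint and non-empty. Given $A$, there are $\rho(G)\binom{n-v}{v-|A|}$ choices of $\alpha$, and each has at least $e-e(A)$ edges outside $\beta$. The same holds for $B$ and $\gamma$. Since $\alpha$ and $\gamma$ have no common edge,
\begin{equation}\label{ech}
\E\Nch\le\psi(\emptyset)\sum_{(A,B)}\psi(A)\psi(B).
\end{equation}
This proves \eqref{explicit}.

(ii) We may assume that $n$ is so large that $p=Cn^{-1/m(G)}\le1$. Disjoint positions in $\Gamma^*$ contain distinct copies of $J$, and a cluster without a chain contributes at most one to $D$. Therefore
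\[
D\le L\,I(\Nch>0)+D_0,
\]
where $D_0$ is the number of clusters containing a collision.

For each $F\in\mathcal F(G)$, choose $H_F\subseteq F$ with $\phi(H_F)=-\zeta(F)$. If $\Nch>0$, then $U$ contains a copy of some $H_F$. By Lemma \ref{plant},
\[
\E[L\,I(\Nch>0)]\le\sum_{F\in\mathcal F(G)}\ \sum_{H\subseteq K_n,\,H\cong H_F}\PP(H\subseteq U)\,\E[L\mid H\subseteq U]
=O\Big(\sum_Fn^{-\zeta(F)}\Big),
\]
which is $O(n^{-r(G)})$.

For $x\in V(G)$, choose a subgraph $H_x\subseteq G$ containing $x$ with $\phi(H_x)\le\theta$. The probability that a given vertex of $K_n$ lies in an occupied position is at most
\[
\sum_{x\in V(G)}n^{v(H_x)-1}p^{e(H_x)}=O(n^{\theta-1}).
\]
A cluster with a collision has a vertex that lies in an occupied position in both $\omega$ and $\omega'$, and different clusters have no vertex in common. By independence, $\E D_0=O(n^{2\theta-1})$. Also $\E D_0\le\E L=O(1)$. Lemma \ref{theta} now gives $\E D_0=O(n^{-r(G)})$, and (ii) follows.

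(iii) The last assertion follows from Lemma \ref{theta}. Suppose that $G$ is balanced, and let $F=\alpha\cup\beta\cup\gamma$ be the union of a chain. By \eqref{add} with $J=G$, we have $\phi(F)\le\phi(H)$ for all $H\subseteq F$. With $A$ and $B$ as in (i),
\[
\zeta(F)=-\phi(F)=\phi(\alpha\cap\beta)+\phi(\beta\cap\gamma)\ge\phi(A)+\phi(B).
\]
For any pair $(A,B)$, equality is attained by gluing $\alpha$ and $\gamma$ to $\beta$ along $G[A]$ and $G[B]$. This proves \eqref{rbal}.
\end{proof}

\begin{remark}\label{compare}
Let $G$ be strictly balanced, and put
\[
r_0(G)=\min\{\phi(A):\emptyset\ne A\subsetneq V(G)\}\in(0,1].
\]
Theorem 3.1 of \cite{cgr} is stated in terms of $\mu_1^*=\max_{a,b}\sum_kk\pi_{a,b,k}$, which is at least $\max_{a,b}q_{a,b,1}$. Its bound is a Stein factor times a sum with terms of order $n^{2v-1}(\mu_1^*)^{2e}$ and $n^{2v-i}(\mu_1^*)^{e+\kappa(G,i)}$, $1\le i<v$. The exponents defined there satisfy $\kappa(G,|A|)\le e-e(A)$ for proper subsets $A$ with $e(A)\ge1$. For $\mu_1^*=Cn^{-1/d(G)}$, the sum is therefore of order at least $n^{-r_0(G)}$. By \eqref{rbal},
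\[
r(G)\ge\min\{1,2r_0(G)\}.
\]
\end{remark}

\begin{example}
Table \ref{tab} lists some values of $r(G)$. The graphs in the last four rows are not strictly balanced, and are not covered by \cite{cgr}.

\begin{table}[ht]
\centering
\caption{Values of $m(G)$, $r_0(G)$ and $r(G)$, for $v\ge3$}\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
$G$ & $m(G)$ & $r_0(G)$ & $r(G)$\\ \hline
tree on $v$ vertices & $(v-1)/v$ & $1/(v-1)$ & $1$\\
cycle on $v$ vertices & $1$ & $1$ & $1$\\
$K_v$ & $(v-1)/2$ & $1$ & $1$\\
two triangles joined by an edge & $7/6$ & $3/7$ & $6/7$\\
connected and unicyclic, not a cycle & $1$ & -- & $1$\\
two disjoint triangles & $1$ & -- & $0$\\
$K_4$ with a pendant edge & $3/2$ & -- & $1/3$\\
$K_5$ with a pendant edge & $2$ & -- & $0$\\ \hline
\end{tabular}
\end{table}

The first six rows follow from \eqref{rbal}. For a tree, $\phi(A)\ge(v-|A|)/(v-1)$ for non-empty $A$, so $\phi(A)+\phi(B)>1$. For a connected unicyclic graph, at least one of $G[A]$ and $G[B]$ is a forest, and so has $\phi\ge1$. For $K_v$, we have $\phi(A)=|A|(v-|A|)/(v-1)$. In the two examples with two triangles, the minimum is attained when $A$ and $B$ are the triangles.

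In the last two rows $\theta=1/3$ and $\theta=1/2$, so Lemma \ref{theta} shows that $r(G)$ is at most the stated value. For $K_4$ with a pendant edge, every chain has two neighbouring members whose copies of $K_4$ differ. These two cliques intersect, or are joined by an edge, or have a common neighbour. In each case the union of the chain has a subgraph with $\phi\le-1/3$.

The bound \eqref{explicit} is also useful above the threshold. For a tree and $p\le1/n$, we have $n^{|A|+|B|}p^{e(A)+e(B)}\ge n^vp^{v-2}$. Hence \eqref{explicit} is $O(\psi(\emptyset)^2/n)$, which tends to zero whenever $n^vp^{v-1}=o(\sqrt n)$.
\end{example}

\section{Approximation in the SBMM: optimality of the rate}\label{opt}

We now show that no choice of compound Poisson distribution improves the exponent in Theorem \ref{upper}(ii). We use models with $Q$ equally likely classes and
\begin{equation}\label{model}
\pi_{a,b,0}=1-p,\qquad\pi_{a,b,M_{ab}}=p,\qquad p=Cn^{-1/m(G)},
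\end{equation}
where the $M_{ab}=M_{ba}$ are positive integers. In such a model the underlying simple graph is $\mathscr G(n,p)$, and it is independent of the classes.

\begin{theorem}\label{lower}
Let $G$ be a simple graph with at least one edge and no isolated vertices, and let $C>0$. There is a constant $c>0$ such that, for every sufficiently large $n$, some model of the form \eqref{model} satisfies
\[
\inf_{\be}d_{TV}(\Law(W),CP(\be))\ge c\,n^{-r(G)}.
\]
If $G$ is balanced, then $Q$ and the $M_{ab}$ can be chosen independently of $n$, with $Q<3v$.
\end{theorem}

The first step is to pass from $W$ to a vector of counts. The \emph{type} of a position $\alpha$ is the multiset of the $e$ unordered pairs $\{c_i,c_j\}$, $ij\in E(\alpha)$. Let $\mathcal T$ be the set of all multisets of $e$ unordered pairs of classes, where the two classes in a pair may be equal. Let $W_\tau$ count the occupied positions of type $\tau$, and put $\bW=(W_\tau)_{\tau\in\mathcal T}$. Then
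\[
W=w\cdot\bW,\qquad\text{where } w_\tau=\prod_{\{a,b\}\in\tau}M_{ab}.
\]
The law of $\bW$ does not depend on the $M_{ab}$. By Harris' inequality, decreasing events in $\mathscr G(n,p)$ are positively correlated \cite[Chapter 2]{jlr}. Applying this to the absence of each copy of $J$ gives, for large $n$,
\[
\PP(W=0)\ge(1-p^{e(J)})^{n^{v(J)}}\ge c_0,
\]
where $c_0>0$ depends only on $G$ and $C$.

Write $|x|=\sum_\tau x_\tau$ for $x\in(\Zp)^{\mathcal T}$. A \emph{compound Poisson vector} is the sum of the points, called \emph{jumps}, of a Poisson process on $(\Zp)^{\mathcal T}\setminus\{0\}$ whose intensity $\nu$ has finite total mass $|\nu|$.

\begin{lemma}\label{decode}
For all integers $Q,R\ge1$ there are multiplicities $M_{ab}$, depending only on $Q$, $R$ and $e$, with the following property. Suppose that $\PP(W=0)\ge c_0$ and $\varepsilon:=d_{TV}(\Law(W),CP(\be))\le c_0/2$. Then there is a compound Poisson vector $\bS$ with $\exp|\nu|\le2/c_0$ such that
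\begin{equation}\label{lift}
|\PP(\bS\in\mathcal D)-\PP(\bW\in\mathcal D)|\le\varepsilon':=(1+2/c_0)\varepsilon
\quad\text{for all }\mathcal D\subseteq\{x:|x|\le R\}.
\end{equation}
\end{lemma}

\begin{proof}
The $w_\tau$ are distinct monomials of degree $e$ in the $M_{ab}$. Hence the finitely many expressions $w\cdot(x-y)$, with $x\ne y$ and $|x|=|y|\le R$, are non-zero homogeneous polynomials. Choose a positive rational point at which none of them vanishes, so close to $(1,\ldots,1)$ that $\max_\tau w_\tau<(1+1/R)\min_\tau w_\tau$. Clear denominators to obtain the $M_{ab}$. If $|x|\le R$ and $w\cdot x=w\cdot y$ with $y\in(\Zp)^{\mathcal T}$, then the inequality for the $w_\tau$ forces $|y|=|x|$, and hence $y=x$.

We have $\exp(-\sum_i\eta_i)\ge c_0-\varepsilon\ge c_0/2$. Let $\mathcal I$ be the set of positive integers not of the form $w\cdot y$. As $W\notin\mathcal I$, the distribution $CP(\be)$ gives $\mathcal I$ mass at most $\varepsilon$. Considering the event that there is a single jump, we get $\sum_{i\in\mathcal I}\eta_i\le2\varepsilon/c_0$.

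Delete the jumps with sizes in $\mathcal I$, and replace each remaining jump $i$ by a fixed vector $y(i)$ with $w\cdot y(i)=i$. The resulting vector $\bS$ satisfies $d_{TV}(\Law(w\cdot\bS),\Law(W))\le\varepsilon'$. Each set $\mathcal D$ in \eqref{lift} is the full preimage of its image under $x\mapsto w\cdot x$, so \eqref{lift} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $r=r(G)$, and let $n$ be large. In each case below we specify $Q$ and $R$, and take the $M_{ab}$ from Lemma \ref{decode}. It is enough to consider $\be$ with $\varepsilon\le c_0/2$, and to bound $\varepsilon'$ from below. All constants depend only on $G$ and $C$.

\medskip\noindent\emph{The balanced case.}
Let $(A,B)$ minimise $\phi(A)+\phi(B)$. Glue copies $G_1$ and $G_3$ of $G$ to $G_2=G$ along $G[A]$ and $G[B]$, identifying corresponding vertices. Take the vertices of $G_1\cup G_2\cup G_3$ as the classes, so that $Q<3v$. For $j=1,2,3$, use the subscript $j$ for the coordinate of type $E(G_j)$. Since $G$ has no isolated vertices, a position has this type exactly when $i\mapsto c_i$ maps it isomorphically onto $G_j$. Thus $W_j$ counts the injections $\iota_j:V(G_j)\to\{1,\ldots,n\}$ that send each $a$ to a vertex of class $a$, and send edges to adjacent pairs.

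Let $\bW'$ be computed from $\omega'$, and define
\[
\sigma(x)=\E[(W_1-W'_1)(W_3-W'_3)I(\bW+\bW'=x)].
\]
The corresponding function $\sigma_{\bS}$ for a compound Poisson vector is non-negative. To see this, construct $(\bS,\bS')$ from a Poisson process of intensity $2\nu$ by allocating each jump with a fair coin. The jumps determine $\bS+\bS'$. Given the jumps $y$, the mean of $(S_1-S'_1)(S_3-S'_3)$ is $\sum_yy_1y_3\ge0$. We shall show that $\sigma$ has a negative part of order $n^{-r}$ on a bounded set.

We first compute two moments. Put $\mu=(n/Q)^vp^e$, which is a positive constant, and write $(n)_k=n(n-1)\cdots(n-k+1)$. Then $\E W_j=(n)_vQ^{-v}p^e$. As $G_1$ and $G_3$ are disjoint, $\E[W_1W_3]=(n)_{2v}Q^{-2v}p^{2e}$. Therefore
\begin{equation}\label{cov}
\Cov(W_1,W_3)=-v^2\mu^2n^{-1}+O(n^{-2}).
\end{equation}
In a triple of injections contributing to $\E[W_1W_2W_3]$, the maps $\iota_1$ and $\iota_2$ agree on some $A'\subseteq A$, the maps $\iota_2$ and $\iota_3$ agree on some $B'\subseteq B$, and there are no other coincidences. With $k=3v-|A'|-|B'|$, these triples contribute $(n)_kQ^{-k}p^{3e-e(A')-e(B')}$. Set
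\[
z_A=\sum_{\emptyset\ne A'\subseteq A}(n/Q)^{-|A'|}p^{-e(A')},
\]
and define $z_B$ likewise. Both are $O(1)$, because $\phi\ge0$ on subgraphs of $G$. Up to errors $O(n^{-1})$, the moments $\E[W_1W_2W_3]$, $\E[W_1W_2]$ and $\E[W_2W_3]$ thus equal $\mu^3(1+z_A)(1+z_B)$, $\mu^2(1+z_A)$ and $\mu^2(1+z_B)$. Hence
\begin{equation}\label{cum}
\kappa_3:=\E\prod_{j=1}^3(W_j-\E W_j)=\mu^3z_Az_B+O(n^{-1}).
\end{equation}
Here $z_Az_B$ is at least a constant multiple of $n^{-\phi(A)-\phi(B)}$.

Expanding the definition of $\sigma$ gives
\[
\sum_x(x_2-R)\sigma(x)=2\kappa_3+(4\E W_2-2R)\Cov(W_1,W_3).
\]
By \eqref{cov}, for large $R$ the second term exceeds the error arising from \eqref{cum} by at least $n^{-1}$. In view of \eqref{rbal}, there are constants $c_1>0$, $R_0$ and $n_0$ such that
\begin{equation}\label{total}
\sum_x(x_2-R)\sigma(x)\ge c_1n^{-r}\qquad\text{for all }R\ge R_0,\ n\ge n_0 .
\end{equation}

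Next we bound the tail of $\sigma$, using the clusters of \eqref{env}. Let $W_j(T)$ be the contribution to $W_j$ of the positions in $T$, and put $\nabla_j(T)=W_j(T)-W'_j(T)$. Then $W_j-W'_j$ is the sum of $\nabla_j(T)$ over the clusters. The argument for \eqref{swap} applies equally to the indicator that $\alpha$ is occupied and has a given type. So, if $T\ne\tilde T$ are clusters, then $\Theta_T$ reverses the sign of $\nabla_1(T)$ and preserves both $\nabla_3(\tilde T)$ and $\bW+\bW'$. The cross terms therefore have mean zero, and
\[
\sigma(x)=\E\Big[I(\bW+\bW'=x)\sum_{\text{clusters }T}\nabla_1(T)\nabla_3(T)\Big].
\]
Within one configuration, positions of types $E(G_1)$ and $E(G_3)$ are disjoint. Hence good clusters contribute nothing. Since $J=G$, we have $L=|\Gamma^*|$, so $|\bW+\bW'|\le2L$ and $\sum_T|\nabla_1(T)\nabla_3(T)|\le L^2$. It follows that
\begin{equation}\label{tail}
\sum_x|x|^2|\sigma(x)|\le4\E[L^4(\Ncol+\Nch)]\le C_1n^{-r}.
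\end{equation}
The last step uses Lemma \ref{plant}, \eqref{ecol}, \eqref{ech} and \eqref{rbal}. Note here that, in the model \eqref{model}, the law of $U$ given a collision at $(\alpha,\beta)$ is its law given $\alpha\cup\beta\subseteq U$.

Fix an integer $R\ge\max\{R_0,2C_1/c_1\}$. This choice is not circular, since $\sigma$ does not depend on the $M_{ab}$. For $|x|>R$ we have $|x_2-R|\le|x|^2/R$. So \eqref{total} and \eqref{tail} give
\[
\sum_{|x|\le R}(x_2-R)\sigma(x)\ge\tfrac12c_1n^{-r},
\qquad\text{whereas}\qquad
\sum_{|x|\le R}(x_2-R)\sigma_{\bS}(x)\le0 .
\]
These two sums are the means, under $(\bW,\bW')$ and $(\bS,\bS')$, of a function that is bounded by $R^3$ and vanishes unless both arguments lie in $\{|x|\le R\}$. By \eqref{lift} they differ by at most $4R^3\varepsilon'$. Thus $\varepsilon'\ge c_1n^{-r}/(8R^3)$, as required.

\medskip\noindent\emph{The unbalanced case.}
Now $r<1$, so $r=\zeta(F)$ for some $F\in\mathcal F(G)$. Take $Q=2n^3$ and $R=|\Gamma|$. As $|\bW|\le R$, inequality \eqref{lift} gives $d_{TV}(\Law(\bS),\Law(\bW))\le\varepsilon'$.

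Colour half of the classes red and the others blue. Call a type red, or blue, if all classes occurring in it have that colour. Let $\mathcal R$ and $\mathcal B$ be the sets of vectors whose support contains a red type and a blue type respectively. Let $\mathcal C$ be the set of vectors whose support contains a red type, a blue type, and a third type having a class in common with each of these two. We bound $\nu(\mathcal R\cap\mathcal B)$ from both sides.

Since $\PP(\bS\notin\mathcal R)=\exp\{-\nu(\mathcal R)\}$, and similarly for $\mathcal B$ and $\mathcal R\cup\mathcal B$,
\[
\nu(\mathcal R\cap\mathcal B)=\log\frac{\PP(\bS\notin\mathcal R\cup\mathcal B)}{\PP(\bS\notin\mathcal R)\,\PP(\bS\notin\mathcal B)}.
\]
These probabilities, and those for $\bW$, are at least $c_0/2$. Replacing $\bS$ by $\bW$ therefore changes the logarithm by $O(\varepsilon')$. Let $N$ be the number of vertices with red classes, and let $g(k)$ be the probability that $\mathscr G(k,p)$ contains no copy of $G$. The ratio for $\bW$ is
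\[
\frac{\E[g(N)g(n-N)]}{\E g(N)\,\E g(n-N)}\le1,
\]
because $g(N)$ is non-increasing and $g(n-N)$ is non-decreasing in $N$. Hence
\begin{equation}\label{rb}
\nu(\mathcal R\cap\mathcal B)=O(\varepsilon').
\end{equation}

Let $N_F$ be the number of copies of $F$ in $\mathscr G(n,p)$. Sorting pairs of copies by their intersection gives
\[
\E N_F^2=O\Big((\E N_F)^2\sum_{H\subseteq F}n^{-\phi(H)}\Big)=O\big((\E N_F)^2n^r\big).
\]
By the Cauchy--Schwarz inequality, $\PP(N_F>0)\ge c_2n^{-r}$ for some $c_2>0$. Given the underlying graph and a chain in it, the first member is red and the last is blue with probability $4^{-v}$. Therefore
\begin{equation}\label{linked}
\PP(\bS\in\mathcal C)\ge4^{-v}c_2n^{-r}-\varepsilon'.
\end{equation}

Say that two vectors \emph{meet} if some class occurs in the supports of both. If $\bS\in\mathcal C$, then either two jumps meet or some jump lies in $\mathcal R\cap\mathcal B$. To bound the probability of the first event, note that $\nu(\{y\})\le(2/c_0)\PP(\bS=y)$. Let $\nu_0$ be the pointwise minimum of $\nu$ and $(2/c_0)\Law(\bW)$. Then $\nu-\nu_0$ has mass at most $2\varepsilon'/c_0$. In a Poisson process of intensity $\nu_0$, the expected number of pairs of jumps that meet is at most
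\[
(2/c_0)^2\,\PP(\bW\text{ meets }\bW')\le(2/c_0)^2n^2/Q=O(n^{-1}).
\]
Consequently $\PP(\bS\in\mathcal C)\le\nu(\mathcal R\cap\mathcal B)+O(\varepsilon'+n^{-1})$. With \eqref{rb} and \eqref{linked}, this gives $n^{-r}=O(\varepsilon'+n^{-1})$. Since $r<1$, the theorem follows.
\end{proof}

\begin{remark}
For balanced $G$, the models in Theorem \ref{lower} have all mean edge counts of exact order $n^{-1/d(G)}$, which is the regime of main interest in \cite{cgr}. For unbalanced $G$, the number of classes and the multiplicities in our construction grow with $n$, and we do not determine the best rate when they are bounded. In both cases the theorem concerns the worst model. A particular model may allow a smaller error, as Theorem \ref{indep} shows.
\end{remark}

\section{Approximation in the SBMM: fixed multigraphs}\label{multi}

Let $G$ now be a multigraph without loops or isolated vertices, with largest edge multiplicity $t\ge1$. We identify a multigraph $H$ with its vertex set and its multiplicities $k_{ij}(H)$. Subgraphs are obtained by deleting vertices and lowering multiplicities. Unions and intersections take maxima and minima of multiplicities. Automorphisms are vertex permutations that preserve multiplicities. The set $\Gamma$ consists of the $\rho(G)\binom nv$ multigraphs isomorphic to $G$ with vertices in $\{1,\ldots,n\}$, and
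\[
X_\alpha=\prod_{\{i,j\}\subseteq V(\alpha)}\binom{Y_{ij}}{k_{ij}(\alpha)}.
\]
The definitions of $W$, $\bl$, chains and $\mathcal F(G)$ are unchanged.

Different multiplicities may have probabilities of different orders. For a sequence $0=s_0<s_1\le\dots\le s_t$, put
\[
\phi_s(H)=v(H)-\sum_{\{i,j\}\subseteq V(H)}s_{k_{ij}(H)},
\]
and define $r_s(G)$ by \eqref{rG} with $\phi_s$ in place of $\phi$.

\begin{theorem}\label{multithm}
Let $G$ be a multigraph as above.
\begin{enumerate}
\item[(i)] Suppose that $1\ge p_1\ge\dots\ge p_t>0$ and $\max_{a,b}q_{a,b,k}\le p_k$ for $1\le k\le t$. Then \eqref{explicit} holds when the factor $(2p)^{e-e(A)}$ in \eqref{psi} is replaced by the product of $2p_{k_{ij}(G)}$ over the adjacent pairs $\{i,j\}\not\subseteq A$ of $G$.
\item[(ii)] Suppose that $\max_{a,b}q_{a,b,k}\le Cn^{-s_k}$ for $1\le k\le t$, and that the minimum of $\phi_s$ over the non-null subgraphs of $G$ is zero. Then
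\[
d_{TV}(\Law(W),CP(\bl))\le Kn^{-r_s(G)},
\]
where $K$ depends only on $G$, $s$ and $C$. If also $\phi_s(G)=0$, then $r_s(G)$ is given by \eqref{rbal} with $\phi_s$ in place of $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$ be the multigraph with $k_{ij}(U)=\#\{1\le k\le t:\min\{\xi_{ij},\xi'_{ij}\}\le p_k\}$. Then \eqref{env} is again an envelope. For a multigraph $H$ with multiplicities at most $t$, the probability $P(H)=\PP(H\subseteq U)$ is the product of $2p_k-p_k^2$ over its adjacent pairs, where $k$ is the multiplicity of the pair. A position is occupied with probability at most $P(G)$, so $\E\Ncol\le v^2\psi(\emptyset)^2/n$ as before. For a chain, with $A$ and $B$ as in the proof of Theorem \ref{upper},
\[
P(\alpha\cup\beta\cup\gamma)=\frac{P(G)^3}{P(\alpha\cap\beta)P(\beta\cap\gamma)}
\le P(G)\,\frac{P(G)}{P(G[A])}\,\frac{P(G)}{P(G[B])}.
\]
This gives \eqref{ech} with the new $\psi$, and (i) follows.

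For (ii), take $p_k=Cn^{-s_k}$ and $n$ large. For $H$ of bounded size, $P(H)$ has exact order $n^{\phi_s(H)-v(H)}$. The function $\phi_s$ satisfies \eqref{mod} and is non-negative on subgraphs of $G$. It does not increase when a multiplicity is raised, so there is a non-null induced subgraph $J$ with $\phi_s(J)=0$. These are the only properties used in Lemmas \ref{plant} and \ref{theta} and in parts (ii) and (iii) of Theorem \ref{upper}. Those proofs apply with $\phi_s$ for $\phi$, with $P(H')/P(H)$ for $\bar p^{\,e(H')-e(H)}$, and with $P(H_x)$ for $p^{e(H_x)}$.
\end{proof}

\begin{example}
In \cite[Section 4]{cgr}, a rate is given when the underlying simple graph $G_0$ of $G$ is strictly balanced and the first $2t$ moments of the edge counts are of order $n^{-1/d(G_0)}$. Theorem \ref{multithm} applies in this regime with $s_1=\dots=s_t=1/d(G_0)$, and then $r_s(G)=r(G_0)$.

In the Poisson block model of \cite{kn} with means $\Lambda_{ab}$, we have $q_{a,b,k}\le\Lambda_{ab}^k$. Define $m(G)$ by counting edges with multiplicity. If $\max_{a,b}\Lambda_{ab}=O(n^{-1/m(G)})$, then the theorem applies with $s_k=k/m(G)$. For instance, for a triangle with one doubled edge and means $O(n^{-3/4})$, the error is $O(n^{-1})$.
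\end{example}

We make no claim of optimality for Theorem \ref{multithm} when $t\ge2$.

\section{Further results}\label{further}

\subsection{Vertex-dependent probabilities}

Lemma \ref{key} requires no symmetry among the vertices, and the envelopes above use only upper bounds on the $q_{a,b,k}$. Theorems \ref{upper} and \ref{multithm} therefore hold, with the same proofs, if the conditional law of $Y_{ij}$ also depends on $i$ and $j$. The maxima in their hypotheses are then taken over $a$, $b$, $i$ and $j$. This covers the degree-corrected model of \cite{kn}.

\subsection{Independent edges}

If there is one class, or the classes are non-random, then the $Y_{ij}$ are independent. Edge-disjoint positions then have independent counts, and the error can be smaller than $n^{-1}$. Let $\tilde{\bl}$ be given by \eqref{lambda}, with the sum in $Z_\alpha$ taken over the positions that share an \emph{edge} with $\alpha$. Put
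\[
r_1(G)=\min\Big\{2,\ \min_{H,H'}\{\phi(H)+\phi(H')\}\Big\},
\]
where $H$ and $H'$ run over edge-disjoint subgraphs of $G$ with at least one edge each. The inner minimum is $\infty$ if there are no such subgraphs.

\begin{theorem}\label{indep}
Let $G$ be a balanced simple graph with at least one edge. Suppose that the $Y_{ij}$ are independent, with $\PP(Y_{ij}\ge1)\le Cn^{-1/d(G)}$. Then
\[
d_{TV}(\Law(W),CP(\tilde{\bl}))\le Kn^{-r_1(G)},
\]
where $K$ depends only on $G$ and $C$. For cycles and complete graphs on at least three vertices, $r_1(G)=2$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{key} with $\omega=(\xi_{ij})$, $\Sigma_\alpha=E(\alpha)$ and the envelope \eqref{env}, where $p=Cn^{-1/d(G)}$ and $n$ is large. Neighbours now share at least two vertices, so $\E\Ncol=O(n^{2v-2}p^{2e})=O(n^{-2})$. For a chain, inclusion--exclusion and $\phi(G)=0$ give
\[
\phi(\alpha\cup\beta\cup\gamma)=-\phi(\alpha\cap\beta)-\phi(\beta\cap\gamma)-\{\phi(\alpha\cap\gamma)-\phi(\alpha\cap\beta\cap\gamma)\}.
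\]
The term in braces is non-negative, because $\alpha\cap\gamma$ has no edges. The graphs $\alpha\cap\beta$ and $\beta\cap\gamma$ are edge-disjoint, and each has an edge. Thus $\phi(\alpha\cup\beta\cup\gamma)\le-r_1(G)$. Summing over the finitely many isomorphism types of the union gives $\E\Nch=O(n^{-r_1(G)})$, which proves the bound.

If $G$ is a cycle, then $H$ and $H'$ are forests, so each has $\phi\ge1$. If $G=K_v$, then a subgraph with $k$ vertices, $1\le k<v$, has $\phi\ge k(v-k)/(v-1)\ge1$. If instead $H$ is spanning, then $\phi(H)+\phi(H')\ge v+v(H')-e/d(G)=v(H')\ge2$, and similarly if $H'$ is spanning.
\end{proof}

\begin{remark}
For cycles and complete graphs in $\mathscr G(n,p)$ at the threshold, the sum over overlapping pairs in the classical Poisson bound \cite[Chapter 5]{bhj} is of order $n^{-1}$. Theorem \ref{indep} gives a compound Poisson approximation whose error bound is the square of this.
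\end{remark}

\begin{thebibliography}{99}\small

\bibitem{as} Alon, N. and Spencer, J. H. \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{agg} Arratia, R., Goldstein, L. and Gordon, L. Poisson approximation and the Chen--Stein method. \emph{Statist. Sci.} {\bf 5} (1990), 403--434.

\bibitem{b88} Barbour, A. D. Stein's method and Poisson process convergence. \emph{J. Appl. Probab.} {\bf 25A} (1988), 175--184.

\bibitem{bcl} Barbour, A. D., Chen, L. H. Y. and Loh, W.-L. Compound Poisson approximation for nonnegative random variables via Stein's method. \emph{Ann. Probab.} {\bf 20} (1992), 1843--1866.

\bibitem{bfr} Barbour, A. D., Fischer, A. and Reinert, G. Stein's method in network analysis. arXiv:2606.03442, 2026.

\bibitem{bhj} Barbour, A. D., Holst, L. and Janson, S. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{vdb} van den Berg, J. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} {\bf 152} (1993), 161--166.

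\bibitem{bw} Bollob\'as, B. and Wierman, J. C. Subgraph counts and containment probabilities of balanced and unbalanced subgraphs in a large random graph. \emph{Ann. New York Acad. Sci.} {\bf 576} (1989), 63--70.

\bibitem{cgr16} Coulson, M., Gaunt, R. E. and Reinert, G. Poisson approximation of subgraph counts in stochastic block models and a graphon model. \emph{ESAIM Probab. Stat.} {\bf 20} (2016), 131--142.

\bibitem{cgr} Coulson, M., Gaunt, R. E. and Reinert, G. Compound Poisson approximation of subgraph counts in stochastic block models with multiple edges. arXiv:1710.06341, 2017.

\bibitem{jlr} Janson, S., \L uczak, T. and Ruci\'nski, A. \emph{Random Graphs}. Wiley, 2000.

\bibitem{kn} Karrer, B. and Newman, M. E. J. Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} {\bf 83} (2011), 016107.

\bibitem{lo} Last, G. and Otto, M. Disagreement coupling of Gibbs processes with an application to Poisson approximation. arXiv:2104.00737, 2021.

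\bibitem{milo} Milo, R., Shen-Orr, S., Itzkovitz, S., Kashtan, N., Chklovskii, D. and Alon, U. Network motifs: simple building blocks of complex networks. \emph{Science} {\bf 298} (2002), 824--827.

\bibitem{mr} Morris, R. and Riordan, O. Random cliques in random graphs revisited. arXiv:2504.00964, 2025.

\bibitem{mnps} Mousset, F., Noever, A., Panagiotou, K. and Samotij, W. On the probability of nonexistence in binomial subsets. \emph{Ann. Probab.} {\bf 48} (2020), 493--525.

\bibitem{nz} Nualart, E. and Zhang, R.-R. Multivariate Poisson approximation of joint subgraph counts in random graphs via size-biased couplings. arXiv:2501.11180, 2025.

\bibitem{roos} Roos, M. Stein's method for compound Poisson approximation: the local approach. \emph{Ann. Appl. Probab.} {\bf 4} (1994), 1177--1187.

\bibitem{stark} Stark, D. Compound Poisson approximations of subgraph counts in random graphs. \emph{Random Structures Algorithms} {\bf 18} (2001), 39--60.

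\bibitem{sw} Stark, D. and Wormald, N. The probability of nonexistence of a subgraph in a moderately sparse random graph. arXiv:1608.05193, 2016.

\end{thebibliography}

\end{document}
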